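# Exploiting Exogenous Contexts for Rate-Optimal Regret in Latent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In an episodic latent bandit, every episode is played against one of $M$ unknown bandits, and the learner is never told which one. Without separation or rank assumptions, existing guarantees against the best history-dependent policy are exponential in $M$ or in the episode length. We determine which regret rates are possible when the dependence on all problem sizes must be polynomial. We give an algorithm whose regret over $T$ episodes is $\tilde O(\sqrt T/w_{\min})$ times a polynomial in these sizes, where $w_{\min}$ is the smallest mixing weight. The algorithm exploits the fact that actions cannot change the context: two experiments in one episode can certify approximate linear relations among histories. A finite expansion in the errors of these relations then turns the problem into a linear bandit of polynomial dimension. We also prove lower bounds with matching exponents. When all weights are at least $T^{-\alpha}$, the optimal exponent of $T$ is $\max\{1/2,\min\{2\alpha,2/3\}\}$.

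## 1. Introduction

Many decision problems consist of short interactions with individuals whose type is hidden. A recommender sees a visitor for a few clicks, and a tutoring system sees a student for a few questions. The episodic latent bandit (Kwon et al., 2022) models these problems. A hidden context is drawn at the start of each episode and determines the outcome distribution of every arm for the next $H$ steps. A good policy uses early outcomes to choose later arms.

The difficulty is that episodes can be too short to reveal the context, and the parameters need not be identifiable from any amount of data. With $A$ arms and $Z$ possible outcomes, one can treat histories as states. This gives regret of order $\sqrt T$, but with a coefficient of $(AZ)^{O(H)}$. Kwon et al. (2022) used experimental design and moment matching to find a near-optimal policy, at fixed accuracy, from $\mathrm{poly}(A)+\mathrm{poly}(M,H)^{\min(M,H)}$ episodes. This leaves open whether polynomial guarantees are possible, and at what rate in $T$.

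A polynomial sample complexity would not by itself settle the rate. Exploring until a model is accurate and then committing gives regret $T^{2/3}$. There is also reason to fear that this cannot be improved. Informative experiments, such as pulling the same arm twice, may be ones that no good policy performs. This conflict forces regret $T^{2/3}$ in multi-step revealing POMDPs (Chen et al., 2023).

Intuitively, however, the expensive experiments should not have to be very accurate. The context is exogenous: nothing the learner does changes it. Running two experiments in one episode therefore shows how the same context responds to both. From such pairs we can learn that the response to one experiment is, up to a small error, a fixed linear combination of the responses to others. The value of a policy can be written as a polynomial in these errors. Terms of high degree are negligible even when the errors are only moderately small. Terms of low degree are few, and can be learned while playing good policies.

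We turn this intuition into an algorithm and show that its rates are optimal. Our results are as follows.

1. The regret is at most $\mathrm{poly}(M,A,Z,H)\cdot\tilde O(\sqrt T/w_{\min})$, without knowledge of $w_{\min}$ and without any condition on the outcome distributions. For equally likely contexts, this is $\sqrt T$ regret with a polynomial coefficient.
2. For arbitrary weights, the optimal exponent with a polynomial coefficient is $2/3$. We find the exponent for every intermediate bound on the weights. It changes regime at $w_{\min}=T^{-1/4}$ and at $w_{\min}=T^{-1/3}$.
3. No algorithm attains both endpoints at once, and we give the exact trade-off. For example, $\sqrt T$ regret for equal weights costs $T^{3/4}$ in the worst case.

These results are statistical. The algorithm is not computationally efficient, and we have not optimized the degrees of the polynomials.

## 2. Problem Formulation

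There are $A$ arms, a set of $Z$ outcomes, and a known map from outcomes to rewards in $[0,1]$. An instance $\theta$ consists of weights $w\in\Delta([M])$ and, for each context $m$ and arm $a$, a distribution $\mu_m(a,\cdot)$ on outcomes. Weights may be zero, so $M$ is only an upper bound on the number of contexts. We write $w_{\min}$ for the smallest positive weight.

In each episode a context $m\sim w$ is drawn independently and is not revealed. The learner makes $H\ge2$ pulls. Given $m$, each pull of arm $a$ returns an independent outcome from $\mu_m(a,\cdot)$.

A policy maps the history within an episode to the next arm. Let $J(\pi)\in[0,1]$ be the expected reward of $\pi$ in one episode, divided by $H$. There are finitely many deterministic policies, and one of them is optimal. All policies below are deterministic. If the learner uses $\pi_i$ in episode $i$, its regret is

$$\mathrm{Reg}(T)=\mathbb E\sum_{i=1}^T\Big(\max_\pi J(\pi)-J(\pi_i)\Big).$$

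The learner knows $M,A,Z,H$ and $T$, and we assume $T\ge16$. The true instance is $\theta^*$. We use "poly" for a polynomial in $M,A,Z,H$, and $\tilde O$ hides logarithmic factors.

## 3. Common Assumptions for Latent Bandits

Polynomial guarantees for problems with hidden contexts have relied on extra information or extra structure. Hong et al. (2020) assume that the reward models, or good estimates of them, are given. Kwon et al. (2021) obtain $\sqrt T$ regret when the context is revealed after each episode.

Another approach is to assume that the contexts are separated, so that a long enough episode identifies its context (Brunskill & Li, 2013; Chen et al., 2024). A third is to assume that the observation distributions of the hidden states are linearly independent (Zhou et al., 2021; Liu et al., 2022). The resulting bounds degrade as the separation or the relevant singular value tends to zero.

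Without such assumptions, closely related models are hard. Latent MDPs require $\Omega((SA)^M)$ episodes with $S$ states (Kwon et al., 2021). Superpolynomially many episodes are needed even when only the rewards depend on the context (Kwon et al., 2023).

Our bounds involve the mixing weights and no other property of the instance. Contexts may be arbitrarily close, linearly dependent, and unidentifiable.

## 4. Tests and Residuals

In this section we introduce the linear relations that the algorithm certifies, and explain why they can be checked from data.

### 4.1 Formal Definitions

A *letter* $x=(a,z)$ is an arm and an outcome, and $\mathcal X$ is the set of letters. A *word* $\tau\in\mathcal X^h$ is a history of length $h$. We write $\tau\sim\pi$ if every arm in $\tau$ is the one that $\pi$ chooses after the preceding letters.

We identify $p\in\mathbb R^{\mathcal X^h}$ with the formal sum $\sum_\tau p(\tau)\tau$, and extend concatenation of words bilinearly. For an instance $\theta$, define

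$$\mu_m[p]=\sum_{\tau=x_1\cdots x_h}p(\tau)\prod_{j=1}^h\mu_m(x_j),\qquad \psi_\theta(p)=\big(\sqrt{w_m}\,\mu_m[p]\big)_{m\in[M]},\qquad \|p\|_\theta=\|\psi_\theta(p)\|_2 .$$

We abbreviate $\|\cdot\|_{\theta^*}$ to $\|\cdot\|_*$. Note that $\mu_m[pq]=\mu_m[p]\,\mu_m[q]$. In particular, $\|px\|_\theta\le\|p\|_\theta$ for every letter $x$.

**Definition 1 (Tests).** A *test* of length $h$ is a function $t:\mathcal X^h\to\{-1,0,1\}$ supported on $\{\tau:\tau\sim\pi\}$ for some policy $\pi$. We say that $t$ *runs on* $\pi$. The convex hull of the tests of length $h$ is $\mathcal C_h$.

If $t$ runs on $\pi$, then $\mu_m[t]$ is the mean of $t(\tau)$ when $\pi$ is played in context $m$. Hence $|\mu_m[p]|\le1$ for $p\in\mathcal C_h$. Every word is a test, and so is $tx$ for any test $t$ and letter $x$.

A *barycentric spanner* of a finite set of vectors is a subset that is a basis of its span, and in which every vector of the set has coordinates in $[-1,1]$. By Cramer's rule, any basis of maximum volume chosen from the set is one (Awerbuch & Kleinberg, 2008).

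**Definition 2 (Spanner and residuals).** Fix an instance $\hat\theta$, and let $n=\lfloor H/2\rfloor$. For $1\le h\le n$, choose tests $b_{h,1},\dots,b_{h,M}$ whose images under $\psi_{\hat\theta}$ form a barycentric spanner of the images of all tests of length $h$. Let $c_{h,i}(p)$ be the coordinates of $\psi_{\hat\theta}(p)$ in this basis. If the dimension is below $M$, pad with zero tests and zero coordinates. For $h=0$, use the empty word as the only nonzero basis test. Define

$$\hat\Pi_hp=\sum_i c_{h,i}(p)\,b_{h,i},\qquad r_{h,i,x}=b_{h-1,i}\,x-\hat\Pi_h(b_{h-1,i}\,x).$$

We call $(b,c)$ a *spanner* of $\hat\theta$, and the $r_{h,i,x}$, for $1\le h\le n$, its *residuals*.

Each residual is a combination of $M+1$ tests with coefficients in $[-1,1]$, and satisfies $\|r_{h,i,x}\|_{\hat\theta}=0$. If $\|r_{h,i,x}\|_*$ is small, then a relation that is exact in $\hat\theta$ nearly holds in every true context of appreciable weight. This does not require the contexts of $\hat\theta$ to resemble the true ones.

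### 4.2 Why Can Residuals Be Measured?

For policies $\sigma,\sigma'$ of length $n$, let $\sigma\otimes\sigma'$ play $\sigma$ for $n$ steps, discard the history, and then play $\sigma'$ for $n$ steps. If $H$ is odd, the last pull is arbitrary and is ignored. Let $P_\theta^{\sigma\otimes\sigma'}$ be the law of the two histories.

The two halves share their context and are independent given it. If $t$ runs on $\sigma$ and $t'$ runs on $\sigma'$, the product of their observed values therefore has mean

$$\sum_m w_m\,\mu_m[t]\,\mu_m[t']=\langle\psi_\theta(t),\psi_\theta(t')\rangle. \tag{1}$$

So the squared norm of a combination of tests is observable, and errors of opposite sign in different contexts cannot cancel in it.

### 4.3 Connections to the Literature

Representing histories in a basis, with one linear update per letter, is standard for weighted automata (Beimel et al., 2000). Well-conditioned bases of histories are used to learn hidden Markov models from conditional queries (Mahajan et al., 2023; Liu & Moitra, 2025). Kwon et al. (2022) use correlations between two pulls to estimate the span of the reward distributions. Equation (1) applies the same idea to adaptive experiments.

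Our two-stage design follows Jun et al. (2019), who estimate subspaces and then run a linear bandit, using the fact that a product of two estimation errors is small. Here we need products of any fixed number of errors, uniformly over all adaptive policies. The second stage is the phased elimination method of Lattimore et al. (2020), with a barycentric spanner as the design.

## 5. Regret Minimization for Latent Bandits

### 5.1 Algorithms

The first stage maintains a pool $\mathcal P$ of policies of length $n$. For $\sigma\in\mathcal P$, $j\in[n]$ and an arm $a$, let $\sigma^{j,a}$ follow $\sigma$ for $j-1$ steps and then pull $a$ until step $n$. Let $\mathcal P^+$ consist of $\mathcal P$ and all these modifications.

Given an accuracy $\varepsilon\in(0,1/2]$, the routine $\mathrm{Fit}(\mathcal P)$ does the following. For each pair $\sigma,\sigma'\in\mathcal P^+$ that has not yet been played, it plays $\sigma\otimes\sigma'$ for $N$ episodes and estimates its law. Lemma 1 specifies $N$ and the estimator. It then returns any instance whose laws are within $\varepsilon/2$ of all the estimates in $\ell_1$. If there is none, it returns an arbitrary instance.

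Set $\lambda=\sqrt\varepsilon$, $K=HZM^{5/2}$ and $R=\lfloor nM\log_2(1/\lambda)\rfloor+1$.

**Algorithm 1: Certify a spanner**

1. Let $\mathcal P$ contain one arbitrary policy, and set $\hat\theta\leftarrow\mathrm{Fit}(\mathcal P)$.
2. Repeat for at most $R$ rounds:
   - Compute a spanner $(b,c)$ of $\hat\theta$ and its residuals.
   - For each $h\in[n]$ and $i\in[M]$, add to $\mathcal P$ a policy on which $b_{h,i}$ runs.
   - Set $\theta'\leftarrow\mathrm{Fit}(\mathcal P)$.
   - If every residual has $\|r\|_{\theta'}\le13K\lambda$, stop. Otherwise set $\hat\theta\leftarrow\theta'$.
3. Output the last spanner computed.

The second stage has an integer parameter $k\ge2$. Lemma 6 uses the spanner to write the value of a policy as a sum of products of basis tests and residuals. The coefficients of the products with fewer than $k$ residuals form a known feature vector $\varphi(\pi)\in\mathbb R^D$, where

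$$D=(HMAZ)^{k+2}.$$

**Algorithm 2: Certify, then eliminate**

1. Run Algorithm 1 and compute $\varphi$. Make all policies active.
2. For phases $j=1,2,\dots$:
   - Choose active policies $\pi_1,\dots,\pi_d$ whose features form a barycentric spanner of the active features, and write $\varphi(\pi)=\sum_i\alpha_i(\pi)\varphi(\pi_i)$. If all active features vanish, choose one active policy with coefficient zero.
   - Play each $\pi_i$ for $\lceil4^j\ln(2DT^2)\rceil$ episodes. Let $\bar J_i$ be its average reward per step.
   - Set $\hat J(\pi)=\sum_i\alpha_i(\pi)\bar J_i$. Deactivate every policy whose estimate is more than $4D2^{-j}$ below the largest.

The algorithm halts as soon as $T$ episodes have been played in total.

### 5.2 Theoretical Analysis

The mixing weights enter the analysis through

$$\Gamma_k(\varepsilon)=\sum_{m:\,w_m>0}w_m\min\{1,\varepsilon/w_m\}^{k/2}\;\le\;M\varepsilon\,\min\{1,\varepsilon/w_{\min}\}^{k/2-1}. \tag{2}$$

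The inequality holds term by term, by considering the cases $w_m\le\varepsilon$ and $w_m>\varepsilon$.

**Theorem 1.** For every instance, $\varepsilon\in(0,1/2]$ and $k\ge2$, Algorithm 2 satisfies

$$\mathrm{Reg}(T)\le\tilde O\!\left(\frac{H^6M^5A^3Z}{\varepsilon^2}\right)+64D^{3/2}\sqrt{T\ln(2DT^2)}+32D^2(14K)^k\,T\,\Gamma_k(\varepsilon).$$

The three terms are the cost of certification, the regret of the linear bandit, and the loss from the discarded products. Increasing $k$ improves the dependence of the last term on $\varepsilon$ and requires no further exploration.

**Corollary 1.** Algorithm 2 has the following guarantees. None of the tunings uses $w_{\min}$.

| $\varepsilon$ | $k$ | Regret, up to poly and logarithmic factors |
|---|---|---|
| $T^{-1/4}$ | 4 | $\min\{\sqrt T/w_{\min},\,T^{3/4}\}$ |
| $T^{-1/4}$ | 6 | $\sqrt T+w_{\min}^{-4}$ |
| $T^{-1/3}$ | 2 | $T^{2/3}$ |

Each row follows by substituting (2) into Theorem 1. The second also uses $T^{1/4}w_{\min}^{-2}\le\sqrt T+w_{\min}^{-4}$.

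The proof of Theorem 1 is in the appendix and has two main steps. First, every round of Algorithm 1 either certifies the spanner or doubles a volume defined by the true instance, so there are few rounds. Second, after a residual is factored out of a test, what remains is again a mixture of tests. We can therefore expand repeatedly without the coefficients growing with the length of the history.

## 6. Lower Bounds for Latent Bandits

The dependence on the weights cannot be removed. Our construction hides a parity in a group of rare contexts. The learner can search for it at no cost, but there are too many candidates. It can instead detect it by repeating a pull, but this forfeits a constant reward.

Combining a large search problem with a costly revealing action is the idea behind the lower bound of Chen et al. (2023). Parities are a familiar source of hardness for mixtures of product distributions (Feldman et al., 2008). In a bandit every arm is always available, so the cost of revealing must come from the limited number of pulls.

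**Theorem 2.** Fix $d\ge2$, and let $H=d+1$, $Z=6$, $M=2^d+4^d$ and $A=d\lceil T^{1/d}\rceil+4$. There are a constant $\kappa_d>0$, depending only on $d$, and an instance $\theta_0$ with $2^d$ equally likely contexts for which the following holds. For every algorithm and every $\omega\in(0,2^{-H-2}]$, either

- $\mathrm{Reg}(T)\ge\kappa_d/\omega^2$ on $\theta_0$, or
- $\mathrm{Reg}(T)\ge\kappa_d\,\omega T$ on some instance with $w_{\min}\ge4^{-d}\omega$.

The theorem also holds, with $Z=10$, when the learner observes only the reward. Since $d$ is arbitrary, no polynomial in $A$ can absorb the bound. Together, the two theorems determine the optimal exponents.

**Theorem 3.**

(a) For $\alpha>0$, let $\gamma(\alpha)$ be the infimum of all $\gamma$ such that some algorithm has regret at most $\mathrm{poly}\cdot T^\gamma$ on all instances with $w_{\min}\ge T^{-\alpha}$. Then

$$\gamma(\alpha)=\max\Big\{\tfrac12,\ \min\big\{2\alpha,\tfrac23\big\}\Big\}.$$

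With no restriction on the weights, the infimum is $2/3$.

(b) For each $\gamma\in[1/2,2/3]$, one algorithm has regret $\mathrm{poly}\cdot\tilde O(T^\gamma)$ on instances with equally likely contexts and $\mathrm{poly}\cdot\tilde O(T^{1-\gamma/2})$ on all instances. No algorithm with the first guarantee has regret $\mathrm{poly}\cdot T^{\gamma'}$ on all instances for any $\gamma'<1-\gamma/2$.

## 7. Conclusion

We asked how quickly a learner can approach the best adaptive policy in a latent bandit, when exponential factors are not allowed and nothing is assumed about the outcome distributions. Lack of identifiability does not prevent $\sqrt T$ regret. The obstacle is the presence of rare contexts, and we determined its exact effect on the exponent.

Two questions remain. One is the smallest polynomial coefficient. The other is whether the same rates can be reached efficiently, given oracles for planning and model fitting.

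## Appendix A. Theoretical Analysis

We first prove the lemmas and then the three theorems.

### A.1 Estimation and Two Identities

The pool never has more than $1+nMR$ members. Hence at most $Q=(1+nA)^2(1+nMR)^2$ pairs are played.

**Lemma 1.** There are an estimator and a sample size $N=\tilde O(MAZ/\varepsilon^2)$ such that, with probability at least $1-1/T$, every instance $\theta$ returned by a call $\mathrm{Fit}(\mathcal P)$ has the following property. If $p=\sum_i\alpha_it_i$, where the $t_i$ are tests of a common length at most $n$ that run on members of $\mathcal P^+$, then

$$\big|\,\|p\|_\theta-\|p\|_*\,\big|\le\lambda\sum_i|\alpha_i|. \tag{3}$$

*Proof.* We use the minimum distance estimate (Devroye & Lugosi, 2001, Chapter 6). Given finitely many distributions $f_i$ and a sample from $f$, it returns $\hat f$ with

$$\|\hat f-f\|_1\le3\min_i\|f_i-f\|_1+4\Delta,$$

where $\Delta$ is the largest difference between empirical and true probability over the sets $\{f_i>f_j\}$.

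Let $G=\lceil12(M+HZ)/\varepsilon\rceil$, and let $\Theta_0$ be the instances whose weights and outcome probabilities are multiples of $1/G$. Then $|\Theta_0|\le(G+1)^{M+MAZ}$. Rounding $\theta^*$ to $\Theta_0$ changes the law of any policy by at most $(M+HZ)/G\le\varepsilon/12$ in $\ell_1$.

Use the laws of the instances in $\Theta_0$ as candidates, and set $N=\lceil128\varepsilon^{-2}\ln(2|\Theta_0|^2QT)\rceil$. Each pair uses fresh episodes. By Hoeffding's inequality and a union bound, with probability at least $1-1/T$ we have $\Delta\le\varepsilon/16$ for every pair played.

On this event every estimate is within $\varepsilon/2$ of the truth. So $\theta^*$ is feasible in every call, and the returned $\theta$ satisfies

$$\|P_\theta^{\sigma\otimes\sigma'}-P_{\theta^*}^{\sigma\otimes\sigma'}\|_1\le\varepsilon\quad\text{for all }\sigma,\sigma'\in\mathcal P^+.$$

By (1), $\big|\|p\|_\theta^2-\|p\|_*^2\big|\le\varepsilon(\sum_i|\alpha_i|)^2$. Inequality (3) follows because $|y-y'|^2\le|y^2-y'^2|$ for $y,y'\ge0$. ∎

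**Lemma 2.** For every instance $\theta$, formal sum $p$, policy $\pi$ and length $h$,

$$\sum_{\tau\in\mathcal X^h:\,\tau\sim\pi}\|p\tau\|_\theta\le\sqrt M\,\|p\|_\theta .$$

*Proof.* We have $\|p\tau\|_\theta\le\sum_m\sqrt{w_m}\,|\mu_m[p]|\,\mu_m[\tau]$, and $\sum_{\tau\sim\pi}\mu_m[\tau]=1$ for each $m$. Sum over $\tau$ and apply Cauchy–Schwarz. ∎

**Lemma 3.** Let $L_j$ be linear maps on $\mathbb R^{\mathcal X^j}$, with $L_0$ the identity. For $\tau\in\mathcal X^{j-1}$, put $q_j(\tau x)=(L_{j-1}\tau)x-L_j(\tau x)$. Then every word $\tau$ of length $h$ satisfies

$$\tau=L_h\tau+\sum_{j=1}^hq_j(\tau_{\le j})\,\tau_{>j}.$$

*Proof.* The $j$th summand is $(L_{j-1}\tau_{<j})\tau_{\ge j}-(L_j\tau_{\le j})\tau_{>j}$, so the sum telescopes. ∎

### A.2 Certification

**Lemma 4.** On the event of Lemma 1, every residual of the spanner output by Algorithm 1 satisfies $\|r\|_*\le14K\lambda$.

*Proof.* Consider a round. Let $\mathcal P$ and $\mathcal P'$ be the pools before and after the new policies are added. Then (3) holds for $\hat\theta$ with pool $\mathcal P$, and for $\theta'$ with pool $\mathcal P'$.

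Each residual is a combination of tests running on members of $(\mathcal P')^+$, with total absolute coefficient at most $M+1\le K$. Therefore

$$\big|\,\|r\|_{\theta'}-\|r\|_*\,\big|\le K\lambda. \tag{4}$$

The conclusion thus holds whenever the stopping condition is met. It remains to show that it is met within $R$ rounds.

*Step 1: a potential.* For $h\in[n]$, consider the vectors $\psi_{\theta^*}(t)$ for all tests $t$ of length $h$ that run on members of $\mathcal P$. Add to them the scaled unit vectors $\lambda e_1,\dots,\lambda e_M$. Let $V_h(\mathcal P)$ be the largest absolute determinant of $M$ of these vectors.

All the vectors have norm at most one, so $\lambda^M\le V_h\le1$. Also, $V_h$ never decreases as the pool grows. Call a round *quiet* if $V_h(\mathcal P')\le2V_h(\mathcal P)$ for every $h$. At most $nM\log_2(1/\lambda)<R$ rounds are not quiet. We show that the algorithm stops in any quiet round.

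*Step 2: coordinates in the true instance.* Fix a quiet round, and let $v_{h,1},\dots,v_{h,M}$ attain $V_h(\mathcal P)$. Let $t_{h,i}$ be the test that gives $v_{h,i}$, or the zero test if $v_{h,i}$ is one of the scaled unit vectors. Let $g_h(p)\in\mathbb R^M$ be the coordinates of $\psi_{\theta^*}(p)$ in this basis, and define

$$\Pi_hp=\sum_ig_{h,i}(p)\,t_{h,i}.$$

For $h=0$, let $\Pi_0$ be the identity, with the empty word as its only basis test. Since $\|v_{h,i}-\psi_{\theta^*}(t_{h,i})\|_2\le\lambda$,

$$\|p-\Pi_hp\|_*\le\lambda\|g_h(p)\|_1. \tag{5}$$

Let $\sigma\in\mathcal P'$. By Cramer's rule and quietness, $|g_{h,i}(t)|\le2$ for every test $t$ that runs on $\sigma$. Apply this to the test with $t(\tau)=\operatorname{sign}g_{h,i}(\tau)$ for $\tau\sim\sigma$, and sum over $i$. This gives

$$\sum_{\tau\in\mathcal X^h:\,\tau\sim\sigma}\|g_h(\tau)\|_1\le2M. \tag{6}$$

Inequalities (5) and (6) also hold for $h=0$.

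*Step 3: the same coordinates work in $\hat\theta$.* Apply Lemma 3 with $L_j=\Pi_j$. For $\tau\in\mathcal X^{j-1}$, write

$$\chi_j(\tau x)=\|g_{j-1}(\tau)\|_1+\|g_j(\tau x)\|_1.$$

We have $q_j(\tau x)=(\Pi_{j-1}\tau-\tau)x+(\tau x-\Pi_j(\tau x))$. So (5) gives $\|q_j(\tau x)\|_*\le\lambda\chi_j(\tau x)$.

Moreover, $q_j(\tau x)$ is a combination of the tests $t_{j-1,i}x$ and $t_{j,i}$, with total absolute coefficient at most $\chi_j(\tau x)$. These tests run on members of $\mathcal P^+$. By (3),

$$\|q_j(\tau x)\|_{\hat\theta}\le2\lambda\chi_j(\tau x).$$

Each $\tau\sim\sigma$ has $Z$ one-letter extensions consistent with $\sigma$. So (6) gives $\sum_{\tau x\sim\sigma}\chi_j(\tau x)\le4MZ$.

Now let $t$ be a test of length $h\le n$ that runs on $\sigma\in\mathcal P'$. Sum the identity of Lemma 3 over the words in its support. For each $j$ and each prefix of length $j$, bound the sum over suffixes by Lemma 2. We obtain

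$$\|t-\Pi_ht\|_{\hat\theta}\le n\cdot\sqrt M\cdot2\lambda\cdot4MZ\le4HZM^{3/2}\lambda. \tag{7}$$

By (5) and (6), we also have $\|g_h(t)\|_1\le2M$ and $\|t-\Pi_ht\|_*\le2M\lambda$.

*Step 4: the residuals.* All tests in the spanner of $\hat\theta$ run on members of $\mathcal P'$, so Step 3 applies to them. For $r=r_{h,i,x}$, define

$$\tilde r=(\Pi_{h-1}b_{h-1,i})\,x-\sum_lc_{h,l}(b_{h-1,i}x)\,\Pi_hb_{h,l}.$$

There are $M+1\le2M$ terms, each with coefficient at most one in absolute value. Step 3 therefore gives

$$\|r-\tilde r\|_{\hat\theta}\le8K\lambda,\qquad\|r-\tilde r\|_*\le4M^2\lambda.$$

Further, $\tilde r$ is a combination of tests running on members of $\mathcal P^+$, with total absolute coefficient at most $4M^2$. Using (3) and $\|r\|_{\hat\theta}=0$,

$$\|r\|_*\le4M^2\lambda+\|\tilde r\|_*\le8M^2\lambda+\|\tilde r\|_{\hat\theta}\le8M^2\lambda+8K\lambda\le12K\lambda.$$

By (4), $\|r\|_{\theta'}\le13K\lambda$, and the algorithm stops. ∎

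### A.3 Expansion in Residuals

The next lemma is an identity between formal sums. It holds for the spanner of any instance $\hat\theta$.

**Lemma 5.** Let $p\in\mathcal C_\ell$ with $\ell\ge1$, and let $h=\min\{n,\ell\}$. Then

$$p=\sum_{i=1}^Mb_{h,i}\,s_i+\sum_{j=1}^h\sum_{i=1}^M\sum_{x\in\mathcal X}r_{j,i,x}\,s_{j,i,x},$$

where $s_i\in\mathcal C_{\ell-h}$ and $s_{j,i,x}\in\mathcal C_{\ell-j}$ are determined by $p$ and the spanner.

*Proof.* For $\tau\in\mathcal X^{j-1}$ we have $\|(\tau-\hat\Pi_{j-1}\tau)x\|_{\hat\theta}=0$. Since $\hat\Pi_j$ depends on its argument only through $\psi_{\hat\theta}$, it follows that $\hat\Pi_j(\tau x)=\hat\Pi_j((\hat\Pi_{j-1}\tau)x)$. Hence

$$(\hat\Pi_{j-1}\tau)x-\hat\Pi_j(\tau x)=\sum_ic_{j-1,i}(\tau)\,r_{j,i,x}.$$

Apply Lemma 3, with $L_j=\hat\Pi_j$, to the first $h$ letters of each word in $p$. This gives the stated identity with

$$s_i=\sum_{\tau\in\mathcal X^h}c_{h,i}(\tau)\,p(\tau\,\cdot),\qquad s_{j,i,x}=\sum_{\tau\in\mathcal X^{j-1}}c_{j-1,i}(\tau)\,p(\tau x\,\cdot).$$

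Here $p(\tau\,\cdot)$ denotes the function $\tau'\mapsto p(\tau\tau')$.

These expressions are linear in $p$, so it suffices to check membership when $p$ is a test that runs on some $\pi$. In that case $p(\tau\,\cdot)$ and $p(\tau x\,\cdot)$ are tests, and both vanish unless $\tau\sim\pi$.

For every $0\le j\le n$, the sum $\sum_{\tau\in\mathcal X^j:\,\tau\sim\pi}|c_{j,i}(\tau)|$ equals $c_{j,i}(t)$ for the test with $t(\tau)=\operatorname{sign}c_{j,i}(\tau)$ on $\tau\sim\pi$. It is therefore at most one. The sets $\mathcal C_{\ell-h}$ and $\mathcal C_{\ell-j}$ are convex and symmetric, which proves the claim. ∎

**Lemma 6.** A spanner determines features $\varphi(\pi)\in[-1,1]^D$ with the following property. If every residual has $\|r\|_*\le14K\lambda$, then there is $\vartheta\in\mathbb R^D$ such that

$$|J(\pi)-\langle\varphi(\pi),\vartheta\rangle|\le D(14K)^k\,\Gamma_k(\varepsilon)\quad\text{for all }\pi .$$

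*Proof.* For $\tau\in\mathcal X^H$, let $p_\pi(\tau)$ be the average reward along $\tau$ if $\tau\sim\pi$, and zero otherwise. Then $p_\pi\in\mathcal C_H$, and $J(\pi)=\sum_mw_m\mu_m[p_\pi]$ in the true instance.

Apply Lemma 5 to $p_\pi$, then to each right-hand factor, and so on. Stop along a branch when $k$ residuals have been extracted, or when the remaining length is zero. The sequences of extracted factors form a tree that does not depend on $\pi$.

Each node has at most $M+nMAZ\le HMAZ$ children. Every basis test on a branch has length $n$ unless it exhausts the remaining length. Since $3n\ge H$, a branch contains at most three basis tests, and a third one ends the branch. So the depth is at most $k+2$, and there are at most $D$ leaves.

For a leaf $v$, let $F_v$ be the concatenation of its factors. We have shown that

$$p_\pi=\sum_vF_v\,s_v(\pi),$$

where $s_v(\pi)$ lies in the convex hull of the tests of the remaining length.

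If $v$ has fewer than $k$ residuals, the remaining length is zero, and $s_v(\pi)$ is a number in $[-1,1]$. For these leaves set $\varphi_v(\pi)=s_v(\pi)$ and $\vartheta_v=\sum_mw_m\mu_m[F_v]$. Pad both vectors with zeros.

Every other leaf has $k$ residuals. For $w_m>0$, each residual satisfies

$$|\mu_m[r]|\le\min\Big\{M+1,\ \frac{\|r\|_*}{\sqrt{w_m}}\Big\}\le14K\min\{1,\varepsilon/w_m\}^{1/2}.$$

The basis tests and $s_v(\pi)$ contribute factors of absolute value at most one. Since $\mu_m$ is multiplicative, such a leaf contributes at most $(14K)^k\Gamma_k(\varepsilon)$ to $J(\pi)$ in absolute value. Summing over the leaves completes the proof. ∎

### A.4 Elimination

**Lemma 7.** Suppose that $|J(\pi)-\langle\varphi(\pi),\vartheta\rangle|\le\xi$ for all $\pi$. Then the elimination phases of Algorithm 2 have expected regret at most

$$64D^{3/2}\sqrt{T\iota}+32D\xi T+1,\qquad\text{where }\iota=\ln(2DT^2).$$

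*Proof.* There are at most $T$ phases, each with at most $D$ averages. By Hoeffding's inequality, with probability at least $1-1/T$, every completed average in every phase $j$ is within $2^{-j}$ of its mean. The failure event adds at most one to the regret.

Outside that event, every active policy in a completed phase $j$ satisfies

$$|\hat J(\pi)-J(\pi)|\le D2^{-j}+(D+1)\xi.$$

While $2^{-j}\ge2\xi$, this is at most $2D2^{-j}$. In those phases an optimal policy stays active, and every surviving policy has gap at most $8D2^{-j}$. Later phases only shrink the active set. Thus every policy played in phase $j$ has gap at most $16D\max\{2^{-j},2\xi\}$.

Let $T_j\le2D4^j\iota$ be the length of phase $j$. For any $y>0$, splitting the phases according to whether $2^j\le y$ gives

$$\sum_jT_j2^{-j}\le4D\iota y+T/y.$$

Choosing $y=\sqrt{T/(4D\iota)}$ bounds this by $4\sqrt{D\iota T}$, and the result follows. ∎

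### A.5 Proofs of the Theorems

**Proof of Theorem 1.** Algorithm 1 uses at most $QN=\tilde O(H^6M^5A^3Z/\varepsilon^2)$ episodes, each with regret at most one. Failure of the event in Lemma 1 adds at most one to the expected regret. On that event, Lemmas 4 and 6 give the hypothesis of Lemma 7 with $\xi=D(14K)^k\Gamma_k(\varepsilon)$. The second stage uses fresh episodes, so Lemma 7 applies conditionally on the first stage. ∎

**Proof of Theorem 2.** Choose $\beta\in(0,1/4]$, depending only on $d$, so small that

$$\nu=\Big(\frac{1+2\beta}{1-2\beta}\Big)^d-1\le\frac1{4H}.$$

*The instances.* There are $d$ groups of $B=\lceil T^{1/d}\rceil$ arms called *probes*, and four arms $(v,v')\in\{\pm1\}^2$ called *bets*. A probe returns a pair $(o,o')\in\{\pm1\}^2$ and pays $1/2$. A bet returns $y\in\{\pm1\}$ and pays $(1+y)/2$.

In $\theta_0$, the context $u$ is uniform on $\{\pm1\}^d$. A probe in group $g$ returns $o=u_g$ and a fair sign $o'$. A bet has $\mathbb Ey=\beta vU$, where $U=\prod_gu_g$.

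For a tuple $\mathbf a$ with one probe $a_g$ from each group, define $\theta_{\mathbf a}$ as follows. With probability $1-\omega$, the context is drawn as in $\theta_0$ and behaves in the same way. With probability $\omega$, it is a *rare* context $(u,s)$, uniform on $\{\pm1\}^{2d}$. A rare context differs from $u$ in two ways:

- probe $a_g$ returns $o'=s_g$;
- a bet has $\mathbb Ey=\beta(vU+v'S)$, where $S=\prod_gs_g$.

Set $S=0$ in all other contexts. Every weight of $\theta_{\mathbf a}$ is at least $4^{-d}\omega$.

If only rewards are observed, give each of the four probe outcomes its own number $e\in(0,1/2)$, and pay $1/2\pm e$ with a fair sign. This preserves both the information and the mean rewards.

Call an episode *regular* if its first $d$ pulls are probes from different groups and its last pull is a bet. Call it a *hit* for $\mathbf a$ if it is regular and its probes are those of $\mathbf a$. Let $Y$ be the sum of the outcomes of all bets in the episode, so that $J=1/2+\mathbb EY/(2H)$.

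*Regret in one episode.* Given the history, a bet has mean $\beta(v\bar U+v'\bar S)$, where $\bar U$ and $\bar S$ are posterior means.

Suppose some group $g$ has not been probed. Flipping $u_g$ reverses $U$, and flipping $s_g$ in a rare context reverses $S$. Each flip preserves the prior and the likelihood of the probes. It changes the likelihood of the earlier bets by a factor of at most $1+\nu$. So $|\bar U|,|\bar S|\le\nu$, and both are zero if there was no earlier bet. An earlier bet makes the episode irregular. Bets of this kind therefore contribute at most

$$2\beta\nu H\,\mathbb P(\text{irregular})\le\tfrac\beta2\,\mathbb P(\text{irregular})$$

to $\mathbb EY$.

The only other kind of bet is the last pull of a regular episode. There $|\bar U|\le1$. If the episode is not a hit, flipping an unobserved $s_g$ shows that $\bar S=0$. If it is a hit, the probe outcomes are equally likely under rare and other contexts, so $|\bar S|=\omega$. Hence every policy satisfies

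$$\mathbb EY\le\beta-\tfrac\beta2\,\mathbb P(\text{irregular})+\beta\omega\,\mathbb P(\text{hit}),$$

where the last term is absent in $\theta_0$.

In $\theta_0$, probing every group and betting with $v=\prod o$ gives $\mathbb EY=\beta$. In $\theta_{\mathbf a}$, probing $\mathbf a$ and betting $(\prod o,\prod o')$ gives $\beta(1+\omega)$. The regret of one episode is therefore at least

$$\frac{\beta}{4H}\,\mathbb P(\text{irregular})\ \text{ in }\theta_0,\qquad\frac{\beta\omega}{2H}\,\mathbb P(\text{not a hit})\ \text{ in }\theta_{\mathbf a}. \tag{8}$$

*Information in one episode.* Every outcome is at most twice as likely in context $(u,s)$ as in context $u$. So the likelihood ratio $\Lambda$ of $\theta_{\mathbf a}$ to $\theta_0$ for an episode lies in $[1-\omega,\,1+2^H\omega]$.

On a regular episode that is not a hit, $\Lambda=1$. Indeed, the probe outcomes are uniform in both instances, and $\bar S=0$ at the bet.

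We have $\mathbb E_0\Lambda=1$, and $\Lambda-1-\ln\Lambda\le(\Lambda-1)^2$ for $\Lambda\ge1/2$. For any policy, the KL divergence of one episode is thus

$$\mathbb E_0[\Lambda-1-\ln\Lambda]\le4^H\omega^2\,\mathbb P_0(\text{irregular or hit}). \tag{9}$$

*Conclusion.* Under $\theta_0$, let $N_{\rm irr}$ be the expected number of irregular episodes, and let $N_{\mathbf a}$ be the expected number of hits for $\mathbf a$. An episode is a hit for at most one tuple. So some $\mathbf a$ has $N_{\mathbf a}\le T/B^d\le1$.

If $N_{\rm irr}>4^{-H}/(16\omega^2)$, then by (8) the regret on $\theta_0$ is at least $\beta4^{-H}/(64H\omega^2)$.

Otherwise, (9) and the chain rule bound the KL divergence of the whole interaction by

$$4^H\omega^2(N_{\rm irr}+1)\le\tfrac1{16}+\tfrac1{16}=\tfrac18.$$

By Pinsker's inequality, the total variation distance is at most $1/4$. The expected number of hits under $\theta_{\mathbf a}$ is then at most $1+T/4\le T/2$. By (8), the regret on $\theta_{\mathbf a}$ is at least $\beta\omega T/(4H)$.

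Both cases give the claim with $\kappa_d=\beta4^{-H}/(64H)$. ∎

**Proof of Theorem 3.** *Upper bounds.* We use Theorem 1 and (2).

- For $\alpha<1/4$, take $\varepsilon=T^{-1/4}$ and a constant $k$ with $(k/2-1)(1/4-\alpha)\ge1/4$. The regret is $\mathrm{poly}\cdot\tilde O(\sqrt T)$.
- For $1/4\le\alpha<1/3$ and any $\eta>0$, take $\varepsilon=T^{-\alpha-\eta}$ and a constant $k$ with $(k/2-1)\eta\ge1/2$. The regret is $\mathrm{poly}\cdot\tilde O(T^{2\alpha+2\eta})$.
- For $\alpha\ge1/3$, or unrestricted weights, use the last row of Corollary 1.
- For part (b), take $\varepsilon=T^{-\gamma/2}$ and $k=4$. Then $T\Gamma_4(\varepsilon)\le MT^{1-\gamma/2}$ on every instance. With equal weights, $T\Gamma_4(\varepsilon)\le M^2T^{1-\gamma}\le M^2T^\gamma$. The other two terms are $\mathrm{poly}\cdot\tilde O(T^\gamma)$, and $\gamma\le1-\gamma/2$.

*Lower bounds.* The exponent is at least $1/2$ by the usual lower bound for stochastic bandits, which is the case $M=1$ (Lattimore & Szepesvári, 2020, Chapter 15).

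Fix $\eta>0$ and the polynomials in a claimed guarantee. Choose $d$ larger than their degrees divided by $\eta$. On the instances of Theorem 2, these polynomials and any logarithmic factors are then at most $T^\eta$ for large $T$.

For (a), let $\alpha'=\min\{\alpha,1/3\}$ and $\omega=4^dT^{-\alpha'}$. For large $T$, this $\omega$ is admissible and all the instances have $w_{\min}\ge T^{-\alpha}$. Since $2\alpha'\le1-\alpha'$, Theorem 2 gives regret at least a constant times $T^{2\alpha'}$. Hence $\gamma+\eta\ge2\alpha'$. Letting $\eta\to0$ proves (a).

For (b), let $\omega=T^{-\gamma/2-\eta}$. For large $T$, the regret on $\theta_0$ is at most $T^{\gamma+\eta}<\kappa_d/\omega^2$. So some instance has regret at least $\kappa_dT^{1-\gamma/2-\eta}$. Hence $\gamma'\ge1-\gamma/2-2\eta$ for every $\eta>0$. ∎
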